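# The sample complexity of entropy estimation from continuous variable classical shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Becker, Datta, Lami and Rouzé showed that homodyne classical shadows of an energy-constrained bosonic state determine the von Neumann entropy of any $r$ modes. Their sample size is exponential in a power of the inverse accuracy $1/\epsilon$. We find the optimal dependence on $\epsilon$, up to logarithmic factors, for non-adaptive single-copy measurements, with $r$ and the mean energy bound held fixed. For Gaussian measurements that act mode by mode it is $\epsilon^{-(3r+2)}$, and homodyne shadows attain it. No non-adaptive Gaussian protocol that serves all regions, at a cost polylogarithmic in the total number of modes, has a smaller exponent. For one region known in advance, the optimal Gaussian exponent is $\max\{(5r+5)/2,\,3r+1\}$, and one beam splitter per sample is enough to reach it. Arbitrary measurements give $3r+1$, so Gaussian ones attain the best exponent precisely when $r\ge3$. Heterodyne detection needs $\exp(\Theta(\epsilon^{-1}\log(1/\epsilon)))$ samples. The Gaussian results extend to constraints on higher moments. The lower bounds come from states whose entropy is set by a product of random unitaries, each stored in coherences that the vacuum masks from a Gaussian detector.

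## I. Introduction

A classical shadow is a record of randomised single-copy measurements, from which properties of a state can be predicted after the experiment is over [2]. Entropies of subsystems are among the most useful such properties, since they quantify mixedness, correlations and entanglement. They are also hard to predict, because the entropy is neither linear nor smooth in the state.

Becker, Datta, Lami and Rouzé [1] extended classical shadows to continuous variable (CV) systems, using only Gaussian unitaries and Gaussian measurements. They proved that, under an energy constraint, homodyne shadows give the entropies of all small regions of an $m$-mode system [1, Sec. VI]. Their sample size is logarithmic in $m$, but exponential in a power of $1/\epsilon$. This entropy estimator has since been used in the study of non-Gaussianity [4].

How far can the dependence on $\epsilon$ be improved? Some polynomial is easy to obtain. For one mode, the homodyne bound of Gandhari et al. [3] and the continuity of the entropy lead to about $\epsilon^{-19/3}$ samples. Here we determine the optimal exponent, which in this example is $5$. We also determine how it changes when the measurement may entangle the modes, be non-Gaussian, or use only limited squeezing.

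*Related works:* Statistical rates for reconstructing a state from homodyne data are studied in [5], [6]. Tomography of energy-constrained states with arbitrary measurements is treated in [7], and tomography of Gaussian states with Gaussian measurements in [8]. That Gaussian measurements can fail to distinguish very different states is known from data hiding [9]. In dimension $d$, entropy estimation with collective measurements needs $d^{2-o(1)}$ copies [10], see also [11]. Single-copy measurements are considered in [12], [13]. We know of no earlier lower bound for estimating the entropy of a general energy-constrained state from Gaussian measurements. The origins of our techniques are discussed in Section VI-E.

### A. Measurement protocols

A *non-adaptive protocol* draws a list of $N$ measurements from an arbitrary joint distribution that does not depend on the state. It applies the $i$-th measurement to the $i$-th copy of $\rho$, and then processes the list and the outcomes in any way. The protocol is *Gaussian* if all its measurements are Gaussian. It is *local Gaussian* if they are tensor products of single-mode Gaussian measurements.

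Every ensemble of symplectic unitaries and every Gaussian measurement in the framework of [1] gives a non-adaptive Gaussian protocol. Deterministic phase scans and repeated settings are covered too. *Homodyne shadows* are obtained by measuring, in each mode, the quadrature at an independent uniformly random angle.

### B. Moment constraints

Fix positive integers $r,n$ and a real number $E>1$. For a region $A$ of $r\le m$ modes, let $H$ be the identity plus the photon number operator of $A$. As in [1], we assume that

$$\operatorname{Tr}[\rho_A H^n]\le E\qquad\text{for every region } A \text{ of } r \text{ modes.}\tag{1}$$

The case $n=1$ is a bound on the mean energy. A protocol *estimates* $S(\rho_A)=-\operatorname{Tr}\rho_A\ln\rho_A$ if, for every $\rho$ obeying (1), its error is at most $\epsilon$ with probability at least $2/3$.

Constraint (1) allows a state to be mostly vacuum, with a tail of weight about $\epsilon$ at distance about $\epsilon^{-1/(2n)}$ from the origin of phase space. This tail matters for the entropy at accuracy $\epsilon$. A quadrature measurement sees the coherence between two coherent states only if they give similar outcomes. If the origin lies between the two states, the vacuum gives those outcomes as well, and it is about $1/\epsilon$ times more likely than the tail. Our hard states make the entropy depend on many coherences of this kind at once.

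## II. Main results

Throughout, $\ell=\lceil\ln(1/\epsilon)\rceil$, constants $C,c>0$ depend only on $r,n,E$, and $\epsilon$ is sufficiently small in terms of $r,n,E$. We write $X\lesssim Y$ for $X\le C\ell^{C}Y$. Define

$$\kappa_{\rm loc}=2+\frac{3r}{n},\qquad \kappa_{\rm all}=1+\frac{3r}{n},\qquad \kappa_{\rm G}=\max\Big\{2+\frac{5r+1}{2n},\ \kappa_{\rm all}\Big\}.$$

### A. Entropies via homodyne detection

**Theorem 1 (Optimality of homodyne shadows).** *Assume (1).*

*(a) From $N\lesssim\epsilon^{-\kappa_{\rm loc}}\ln(2m/\delta)$ homodyne shadows one can compute the entropies of all regions of at most $r$ modes to accuracy $\epsilon$, with probability at least $1-\delta$.*

*(b) A non-adaptive local Gaussian protocol that estimates $S(\rho_A)$ for one given region of $r$ modes needs $N\gtrsim\epsilon^{-\kappa_{\rm loc}}$.*

*(c) Let $m\ge\epsilon^{-\kappa_{\rm loc}-2/n}$. Suppose that a non-adaptive Gaussian protocol, local or not, estimates $S(\rho_A)$ for each region $A$ of $r$ modes, with measurements chosen independently of $A$. Then $N\gtrsim\epsilon^{-\kappa_{\rm loc}}$.*

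In particular, a guarantee of the form $N=\epsilon^{-\kappa}\operatorname{polylog}(m)$ in the framework of [1] must have $\kappa\ge\kappa_{\rm loc}$.

### B. Entropies via entangling measurements

For $r\ge2$, knowing the region in advance lowers the exponent.

**Theorem 2 (One given region).** *Assume (1), and let $A$ be a given region of $r$ modes.*

*(a) A non-adaptive Gaussian protocol estimates $S(\rho_A)$ with $N\lesssim\epsilon^{-\kappa_{\rm G}}$. It applies at most one balanced beam splitter to each copy, followed by homodyne detection.*

*(b) Every non-adaptive Gaussian protocol that estimates $S(\rho_A)$ needs $N\gtrsim\epsilon^{-\kappa_{\rm G}}$.*

*(c) Every non-adaptive protocol, Gaussian or not, that estimates $S(\rho_A)$ needs $N\gtrsim\epsilon^{-\kappa_{\rm all}}$. If $n\le r$, then $N\lesssim\epsilon^{-\kappa_{\rm all}}$ suffices.*

We have $\kappa_{\rm G}=\kappa_{\rm all}$ exactly when $r\ge2n+1$. Under a mean energy constraint, the optimal exponents are as follows.

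| Non-adaptive measurements | $r=1$ | $r=2$ | $r\ge3$ |
|---|---|---|---|
| local Gaussian | $5$ | $8$ | $3r+2$ |
| Gaussian | $5$ | $15/2$ | $3r+1$ |
| arbitrary | $4$ | $7$ | $3r+1$ |

### C. Entropies via heterodyne detection

The measurements of [1] project onto displaced copies of a pure Gaussian state, called the seed. We absorb the random symplectic unitary into the seed, and denote its covariance matrix by $\Gamma$, with $\Gamma=I$ for the vacuum. The measurement has *squeezing at most $s\ge0$* if $\Gamma\le e^{2s}I$. Heterodyne detection has $s=0$.

**Theorem 3 (Finite squeezing).** *Assume (1). A single-copy protocol, even an adaptive one, that estimates $S(\rho_A)$ with measurements of squeezing at most $s$ needs*

$$N\ge\tfrac13\exp\big(c\,e^{-2s}(\ell/\epsilon)^{1/n}\big).$$

*Conversely, Theorem 1(a) holds for randomly rotated single-mode seeds of squeezing $s$, once the sample size is multiplied by $\exp\big(Ce^{-2s}(\ell/\epsilon)^{1/n}\big)$.*

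For $n=1$, a polynomial sample size is therefore possible if and only if $e^{2s}=\Omega(1/\epsilon)$.

## III. Notation and basic notions

### A. Operators and entropies

We write $\|\cdot\|_p$ for Schatten norms, $h$ for the binary entropy, $\mathrm{KL}$ for classical relative entropy and $I(\cdot\,;\cdot)$ for mutual information. A quantity is *negligible* if it is $O(\epsilon^b)$ for every $b$, with a constant depending only on $r,n,E,b$.

We use three standard entropy bounds:

$$|S(\omega)-S(\omega')|\le t\ln(d/t)\quad\text{if }\|\omega-\omega'\|_1\le t\le 1/e\text{ in dimension }d,\tag{2}$$

$$0\le S\big((1-q)\omega+q\omega'\big)-(1-q)S(\omega)-qS(\omega')\le h(q),\tag{3}$$

$$S(\omega)\le r\ln\big(e\operatorname{Tr}[\omega H]\big)\quad\text{on }r\text{ modes.}\tag{4}$$

These are Fannes' inequality, the bounds on the entropy of a mixture, and a consequence of the maximal entropy of thermal states.

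### B. Continuous variable quantum systems

Let $|a\rangle$ be the coherent state with mean vector $a\in\mathbb R^{2r}$. We have

$$|\langle a|b\rangle|=e^{-|a-b|^2/4},\qquad \int|a\rangle\langle a|\,\frac{da}{(2\pi)^r}=I,\qquad \langle a|H^n|a\rangle\le C(1+|a|^2)^n .$$

In the lower bounds, all modes outside $A$ are in the vacuum, and we pad $a$ with zeros. Our states then lie in a finite-dimensional space. On this space any measurement has a positive operator density $M(z)$ with respect to some measure $dz$. Let $g_a(z)=\langle a|M(z)|a\rangle$ be the outcome density on $|a\rangle$. By the Cauchy–Schwarz inequality,

$$|\langle b|M(z)|a\rangle|^2\le g_a(z)g_b(z).\tag{5}$$

Up to classical post-processing, every Gaussian measurement appends vacuum modes and measures a maximal family of commuting quadratures [18]. These span a Lagrangian subspace $\mathcal L$, with orthogonal projection $P_{\mathcal L}$, and $g_a(z)\propto e^{-|z-P_{\mathcal L}a|^2}$ for $z\in\mathcal L$. Let $Q$ be the compression of $P_{\mathcal L}$ to the $m$ system modes. Completing the square gives

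$$\int\frac{g_a(z)g_b(z)}{g_0(z)}\,dz=e^{2a^\intercal Qb}.\tag{6}$$

Since $\mathcal L$ is Lagrangian, $0\le Q\le I$ and $Q+\Omega^\intercal Q\Omega=I$, where $\Omega$ is the symplectic form. Denote the $2\times2$ blocks of $Q$ by $Q_{jj'}$. We need two consequences.

**(Q1)** The restriction $Q'$ of $Q$ to any $q$ modes is orthogonally equivalent to $I-Q'$. Hence at least $q$ of its $2q$ eigenvalues are at least $1/2$.

**(Q2)** For each mode $j$, we have $\sum_{j'}\|Q_{jj'}\|_2^2=\operatorname{Tr}(Q^2)_{jj}\le\operatorname{Tr}Q_{jj}=1$.

For a local measurement, $Q_{jj'}=0$ whenever $j\ne j'$.

### C. Transport inequalities

Let $G=\mathrm U(D)^T$, viewed as the group of block-diagonal unitaries of size $d=DT$. We write $u\sim v$ if the indices $u,v\in\{1,\dots,d\}$ belong to the same block.

Haar measure on $\mathrm U(D)$ satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(f^2)\le\frac{12}{D}\int|\nabla f|^2$ for the Hilbert–Schmidt metric [19, Theorem 15]. This inequality tensorises, and it implies Talagrand's transport inequality by the Otto–Villani theorem [20]. Thus every probability measure $\nu$ on $G$ has a coupling $(X,X')$ with Haar measure such that

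$$\mathbb E\|X-X'\|_2^2\le\frac{12}{D}\,\mathrm{KL}(\nu\,\|\,\mathrm{Haar}).\tag{7}$$

## IV. States whose entropy is hard to learn

### A. Products of partially observed unitaries

An observer may learn many bits about each of several random unitaries and still know almost nothing about their product.

**Lemma 4.** *Let $U_1,\dots,U_k$ be independent and Haar distributed on $G$. Given these, let $Y_1,\dots,Y_k$ be independent, where $Y_i$ has a law $\mathcal K_i(U_i)$ depending only on $U_i$. Suppose that for all $i$ and all $U,U'\in G$,*

$$\int_G\mathrm{KL}\big(\mathcal K_i(UZ)\,\|\,\mathcal K_i(U'Z)\big)\,dZ\le\frac{D}{24}\|U-U'\|_2^2 .\tag{8}$$

*Then $I(U_1\cdots U_k\,;Y_1,\dots,Y_k)\le2^{-k}d^2$.*

*Proof.* Put $Z_0=I$, $Z_i=U_1\cdots U_i$ and $I_i=I(Z_i;Y_{\le i})$. Let $\nu_y$ be the law of $Z_{i-1}$ given $Y_{<i}=y$. For each $y$, let $(X,X')$ be any coupling of $\nu_y$ with Haar measure. Then

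$$\begin{aligned}I_i&\overset{\rm(i)}=\mathbb E_y\int_G\mathrm{KL}\Big(\mathbb E_X\mathcal K_i(X^{-1}Z)\,\Big\|\,\mathbb E_{X'}\mathcal K_i(X'^{-1}Z)\Big)\,dZ\\ &\overset{\rm(ii)}\le\frac{D}{24}\,\mathbb E_y\,\mathbb E\|X-X'\|_2^2 .\end{aligned}$$

To justify (i), note that $Z_i$ is Haar distributed and independent of $(Z_{i-1},Y_{<i})$. Hence $I_i=I(Z_i;Y_i\,|\,Y_{<i})$. Since $U_i=Z_{i-1}^{-1}Z_i$, the first argument of $\mathrm{KL}$ is the law of $Y_i$ given $Z_i=Z$ and $Y_{<i}=y$. The second is the marginal law of $Y_i$, and $Y_i$ is independent of $Y_{<i}$. Step (ii) follows from joint convexity of relative entropy and (8).

For $i=1$ we have $X=I$, so $I_1\le\frac{D}{24}\cdot2d$. For $i\ge2$ we use the coupling in (7). As $\mathbb E_y\mathrm{KL}(\nu_y\|\mathrm{Haar})=I_{i-1}$, we obtain $I_i\le I_{i-1}/2$. ∎

### B. Cycle states

We now build a state whose entropy depends on such a product. In Sections IV, V-A and V-B we set

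$$k=\ell^2,\qquad\gamma=(16k^3)^{-2},\qquad p=12k^3\epsilon,\qquad R=c_1p^{-1/(2n)},$$

where $c_1$ is a small constant. Given unitaries $L_1,\dots,L_{2k}$ on $\mathbb C^d$, define states on $\mathbb C^{2k}\otimes\mathbb C^d$ by

$$\tau_x=\frac1{2d}\Big[\big(|x\rangle\langle x|+|x{+}1\rangle\langle x{+}1|\big)\otimes I+(1-\gamma)\big(|x\rangle\langle x{+}1|\otimes L_x+\text{h.c.}\big)\Big]$$

and $\tau=\frac1{2k}\sum_x\tau_x$. Here $x$ is read modulo $2k$, so $L_x$ sits on an edge of a cycle.

**Lemma 5.** *Suppose $L_1\cdots L_{2k}=\sigma I$ with $\sigma=\pm1$. Then $S(\tau)=S_\sigma$ depends on the unitaries only through $\sigma$, and $S_--S_+\ge1/(4k^3)$.*

The proof is a short Fourier computation, given in Appendix A.

Next we place the cycle in phase space. A *configuration* is a family of points $a_{x,u}\in\mathbb R^{2r}$, with $1\le x\le2k$ and $1\le u\le d$, that have norm at most $2\sqrt rR$ and are at distance at least $\ell$ from each other and from the origin. Define $V|x,u\rangle=|a_{x,u}\rangle$ and

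$$\rho^{(x)}=\big(1-p\operatorname{Tr}V\tau_xV^\dagger\big)|0\rangle\langle0|+p\,V\tau_xV^\dagger,\qquad\rho_A=\frac1{2k}\sum_x\rho^{(x)}.\tag{9}$$

**Lemma 6.** *Each $\rho^{(x)}$ is a state, and the coefficient of $|0\rangle\langle0|$ in (9) is at least $1/2$. If $c_1$ is small enough, $\rho_A$ extended by the vacuum obeys (1). Moreover, $S(\rho_A)-h(p)-pS(\tau)$ is negligible.*

*Proof.* By a volume bound, $2kd$ is at most polynomial in $1/\epsilon$. The vectors $|0\rangle$ and $|a_{x,u}\rangle$ have pairwise overlaps at most $e^{-\ell^2/4}$, so their Gram matrix is negligibly close to the identity. Since $p\to0$, the first claim follows.

By polar decomposition, these vectors are negligibly close to an orthonormal basis of their span. In this basis, $\rho_A$ is negligibly close in trace norm to $(1-p)\oplus p\tau$. The entropy formula now follows from (2).

Finally, $\tau_x\le\frac1d(|x\rangle\langle x|+|x{+}1\rangle\langle x{+}1|)\otimes I$. Therefore $\operatorname{Tr}[\rho_AH^n]\le1+CpR^{2n}=1+Cc_1^{2n}\le E$. No other region has a larger moment, because there are no photons outside $A$. ∎

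The unitaries are drawn as follows. Let $U_i$ and $B_i$, for $1\le i\le k$, be Haar distributed on $G$. Let $\Pi_i$ be uniformly random permutations of the $T$ blocks, and let $\sigma$ be a uniform sign. All of these are independent. Set

$$\begin{aligned}L_{2i-1}&=\Pi_iB_iU_i\Pi_i^{-1}&&(1\le i\le k),\\ L_{2i}&=\Pi_i(\Pi_{i+1}B_{i+1})^{-1}&&(1\le i<k),\\ L_{2k}&=\Pi_k\,(\sigma U_1\cdots U_k)^{-1}(\Pi_1B_1)^{-1}.\end{aligned}\tag{10}$$

The product telescopes to $\sigma I$. The odd edges are block-diagonal, and only they need to be hard to measure. The even edges will be disclosed to the observer.

### C. A general lower bound

For a measurement $M$ and an odd $x$, write $g_{x,u}=g_{a_{x,u}}$ and define, with $0/0=0$,

$$w_x=\frac12g_0+\frac{p\gamma}{2d}\sum_ug_{x,u},\qquad\Phi_x(M)=\frac1{dD}\sum_{u\sim v}\int\frac{g_{x,u}\,g_{x+1,v}}{w_x}\,dz .\tag{11}$$

The quantity $\Phi_x$ measures how visible an average entry of $L_x$ is against the background $w_x$.

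**Proposition 7.** *Fix a configuration and a list of $N$ measurements, each satisfying $\Phi_x(M)\le\Phi$ for all odd $x$. Draw $\rho$ according to (9) and (10). If*

$$N\le\frac{d^2D}{144\,p^2\Phi},\tag{12}$$

*then every estimate computed from the outcomes is within $\epsilon$ of $S(\rho_A)$ with probability at most $1/2$ plus a negligible term.*

*Proof.* By Lemmas 5 and 6, $S(\rho_A)$ is negligibly close to one of two numbers, selected by $\sigma$, which differ by at least $p/(4k^3)=3\epsilon$. An accurate estimate therefore reveals $\sigma$. It suffices to show that the laws of the outcomes given $\sigma=1$ and $\sigma=-1$ are negligibly close in total variation.

We first consider one copy of $\rho^{(x)}$ with $x$ odd. Let $\mu_L$ be its outcome density when $L_x=L\in G$. Since $\tau_x\ge\frac{\gamma}{2d}|x\rangle\langle x|\otimes I$, we have $\mu_L\ge w_x$. Moreover, $\mu_L-\mu_{L'}=p\big(\zeta-g_0\int\zeta\big)$, where

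$$\zeta(z)=\frac{1-\gamma}{d}\operatorname{Re}\sum_{u\sim v}(L-L')_{uv}\,\langle a_{x+1,v}|M(z)|a_{x,u}\rangle .$$

It follows that

$$\mathrm{KL}(\mu_L\|\mu_{L'})\overset{\rm(i)}\le\int\frac{(\mu_L-\mu_{L'})^2}{w_x}\overset{\rm(ii)}\le6p^2\int\frac{\zeta^2}{w_x}.$$

In (i) we bounded relative entropy by the $\chi^2$ divergence. In (ii) we used $\int g_0^2/w_x\le2$ and $(\int\zeta)^2\le\int w_x\int\zeta^2/w_x\le\int\zeta^2/w_x$.

Now take $L=\Pi BUZ\Pi^{-1}$ and $L'=\Pi BU'Z\Pi^{-1}$, where $B,Z$ are Haar distributed and $\Pi$ is a uniform block permutation, all independent. By Schur orthogonality, the entries $(L-L')_{uv}$ with $u\sim v$ are pairwise orthogonal complex random variables. Each has mean square modulus $\|U-U'\|_2^2/(dD)$. Together with (5), this gives

$$\mathbb E\,\mathrm{KL}(\mu_L\|\mu_{L'})\le\frac{6p^2\Phi}{d^2}\|U-U'\|_2^2 .\tag{13}$$

We turn to the full experiment. A copy of $\rho_A$ can be prepared by drawing a uniform label $x$ and preparing $\rho^{(x)}$. Condition on all $N$ labels, which are independent of everything in (10). Let $Y_i$ consist of $\Pi_i$, $B_i$ and the outcomes of the copies labelled $2i-1$. Given the $U_i$, these observations are independent, and the law of $Y_i$ depends only on $U_i$. Each contains at most $N$ outcomes. By additivity of relative entropy, (12) and (13) imply (8).

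Put $Y=(Y_1,\dots,Y_k)$. Since $-I\in G$, Lemma 4 shows that, for either value of $\sigma$, the law of $(Y,\sigma U_1\cdots U_k)$ has relative entropy at most $2^{-k}d^2$ with respect to $\mathrm{law}(Y)\otimes\mathrm{Haar}$. This is negligible, so by Pinsker's inequality the two laws are negligibly close. The pair $(Y,\sigma U_1\cdots U_k)$ contains all outcomes with odd labels. It also determines every even edge in (10), so the remaining outcomes can be simulated from it. ∎

The distribution of $\rho$ does not depend on the measurements. Proposition 7 therefore applies to random lists by conditioning on the list.

## V. Lower bounds for Gaussian measurements

### A. Configurations along rays

By (6), the coherence between points on opposite rays is invisible unless $Q$ almost annihilates their direction. Property (Q1) limits the number of such directions.

**Lemma 8.** *For $1\le q\le r$ there is a set $\Theta_q$ of at least $c(R/\ell)^{2q-1}$ unit vectors in $\mathbb R^{2q}$ such that the points $\pm Re$, $e\in\Theta_q$, are at mutual distance at least $\ell$. If $Q'\ge0$ has at least $q$ eigenvalues that are at least $1/2$, then*

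$$\sum_{e\in\Theta_q}\exp\big(-2R^2e^\intercal Q'e\big)\le CR^{q-1}.$$

*Proof.* Take a maximal $(\ell/R)$-separated set among the unit vectors with first coordinate at least $1/2$. This gives the first claim.

For the second, there is a projection $F$ of rank $q$ with $2Q'\ge F$. The spherical caps of radius $1/(2R)$ about the points of $\Theta_q$ are disjoint, and each has normalised measure at least $cR^{1-2q}$. For $e'$ in the cap about $e$, we have $R^2|Fe'|^2\le2R^2|Fe|^2+1/2$. The sum is therefore at most

$$CR^{2q-1}\,\mathbb E\exp\big(-R^2|Fe'|^2/2\big),$$

with $e'$ uniform on the sphere. The variable $|Fe'|^2$ has the $\mathrm{Beta}(q/2,q/2)$ distribution, so $\mathbb P(|Fe'|\le t)\le Ct^q$. Hence the expectation is at most $CR^{-q}$. ∎

Let $\mathcal R=\{R+i\ell:0\le i<\lfloor R/\ell\rfloor\}$. We use two families of point sets, which we call *tubes*.

- *Ray tubes* are the sets $\{te:t\in\mathcal R\}$ with $e\in\Theta_r$.
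- *Product tubes* are the sets $\{(t_1e_1,\dots,t_re_r):t_j\in\mathcal R\}$ with $e_1,\dots,e_r\in\Theta_1$, where $t_je_j$ is the component in mode $j$.

In either family, let $D$ be the size of a tube, and let $T$ be the number of tubes divided by $k$, rounded down. Assign a different tube to each block of each odd $x$, and let its points be the corresponding $a_{x,u}$. For odd $x$, put $a_{x+1,u}=-a_{x,u}$. The identity $|te-t'e'|^2=(t-t')^2+tt'|e-e'|^2$ shows that this is a configuration. In both cases $d\gtrsim R^{2r}$, and

$$\text{ray tubes: } D\gtrsim R,\ T\gtrsim R^{2r-1};\qquad\text{product tubes: } D\gtrsim R^r,\ T\gtrsim R^r .$$

For a Gaussian measurement, (6) and $w_x\ge g_0/2$ give

$$\Phi_x(M)\le\frac2T\sum_{\text{tubes}}\ \max_{a,b\,\in\,\text{tube}}\exp(-2a^\intercal Qb).\tag{14}$$

### B. Proofs of the polynomial lower bounds

Recall that $p\lesssim\epsilon$, $\gamma\gtrsim1$ and $R\gtrsim\epsilon^{-1/(2n)}$.

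*Proof of Theorem 1(b) and (c).* We use product tubes. Suppose that a Gaussian measurement satisfies

$$\|Q_{jj'}\|_2\le R^{-2}\qquad\text{for all distinct }j,j'\in A.\tag{15}$$

For $a,b$ in the tube with directions $e_1,\dots,e_r$, we then have $a^\intercal Qb\ge R^2\sum_je_j^\intercal Q_{jj}e_j-4r^2$. The resulting bound on the sum in (14) factorises over the modes. By (Q1) and Lemma 8 with $q=1$, we get $\Phi_x\le C/T\lesssim R^{-r}$. The threshold in (12) thus satisfies

$$\frac{d^2D}{144p^2\Phi}\gtrsim\frac{R^{4r}\cdot R^r\cdot R^r}{\epsilon^2}\gtrsim\epsilon^{-\kappa_{\rm loc}}.$$

Local measurements satisfy (15), which proves (b).

For (c), suppose that $N$ is below both this threshold and $\epsilon^{-\kappa_{\rm loc}}$. Choose $A$ uniformly at random, independently of the list of measurements. By (Q2), for each measurement and each $j$ there are at most $R^4$ modes $j'$ with $\|Q_{jj'}\|_2>R^{-2}$. The probability that some measurement violates (15) is therefore at most

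$$\frac{Nr^2R^4}{m-1}\le2r^2R^4\epsilon^{2/n}\le C\ell^{-12/n}.$$

Otherwise Proposition 7 applies to the hard state placed on $A$. The success probability averaged over $A$ and $\rho$ is at most $1/2+o(1)<2/3$. ∎

*Proof of the lower bounds in Theorem 2.* For a Gaussian measurement we use ray tubes. Points $a,b$ of the tube with direction $e$ satisfy $a^\intercal Qb\ge R^2e^\intercal Qe$. By (14), (Q1) and Lemma 8 with $q=r$, we get $\Phi_x\le CR^{r-1}/T\lesssim R^{-r}$. Proposition 7 yields

$$N\gtrsim\frac{R^{4r}\cdot R\cdot R^r}{\epsilon^2}\gtrsim\epsilon^{-2-(5r+1)/(2n)}.$$

For an arbitrary measurement we keep the same points, but treat all $d$ indices as one block, so that $T=1$ and $D=d$. Using only the second term of $w_x$ in (11),

$$\Phi_x(M)\le\frac1{d^2}\cdot\frac{2d}{p\gamma}\sum_v\int g_{x+1,v}\,dz=\frac2{p\gamma}.$$

Hence $N\ge\gamma d^3/(288p)\gtrsim\epsilon^{-\kappa_{\rm all}}$. This is the lower bound in (c). The two bounds together give (b). ∎

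### C. Finite squeezing

*Proof of the lower bound in Theorem 3.* Let $q=8\epsilon/\ell$, and choose $a$ with $|a|^2=cq^{-1/n}$. Consider

$$\omega=(1-q)|0\rangle\langle0|+q|a\rangle\langle a|,\qquad|\psi\rangle=\sqrt{1-q}\,|0\rangle+i\sqrt q\,|a\rangle .\tag{16}$$

Since $\langle0|a\rangle$ is real and $H|0\rangle=|0\rangle$, the vector $|\psi\rangle$ is normalised and has the same moments of $H$ as $\omega$. Both states obey (1) for small $c$. The pure state has zero entropy, while $S(\omega)$ is negligibly close to $h(q)\ge4\epsilon$. An estimator must therefore distinguish them with probability at least $2/3$.

For a seed with covariance matrix $\Gamma\le e^{2s}I$, the density $g_a$ is normal with mean $a$ and covariance $(I+\Gamma)/2$. By (5), the outcome laws of the two states are at total variation distance at most

$$\int\sqrt{g_0g_a}\,dz=\exp\big(-\tfrac14a^\intercal(I+\Gamma)^{-1}a\big)\le\exp\big(-e^{-2s}|a|^2/8\big).$$

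Coupling the two experiments copy by copy bounds the distance after $N$ adaptive measurements by $N$ times this quantity. That distance must be at least $1/3$. ∎

## VI. Matching estimators

### A. From truncated states to entropies

In this section and Appendix B we set

$$\xi=c_2\epsilon/\ell,\qquad K=\lceil(E/\xi)^{1/n}\rceil,\qquad R=\sqrt{8K},$$

where $c_2$ is a small constant. Let $P$ be the spectral projection onto $H\le K$. Its rank is at most $K^r$.

**Lemma 9.** *Suppose that, for every $\rho$ obeying (1), one copy yields a random operator $\hat\rho$ on the range of $P$ such that $\|\mathbb E\hat\rho-P\rho_AP\|_2$ is negligible and $\mathbb E\|\hat\rho\|_2^2\le\mathsf v$, where $\mathsf v\ge1$. Then $N\lesssim\mathsf vK^r\epsilon^{-2}\ln(2/\delta)$ copies give $S(\rho_A)$ to accuracy $\epsilon$ with probability at least $1-\delta$.*

*Proof.* By Markov's inequality, $q=1-\operatorname{Tr}P\rho_A\le\xi$. Let $\omega$ and $\omega'$ be the normalised compressions of $\rho_A$ to the ranges of $P$ and $I-P$, the latter being omitted if $q=0$. The two terms of

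$$\rho_A=\sqrt{\rho_A}\,P\sqrt{\rho_A}+\sqrt{\rho_A}\,(I-P)\sqrt{\rho_A}$$

have the same non-zero spectra as $(1-q)\omega$ and $q\omega'$. Also $\operatorname{Tr}\omega'H\le E/q$. Thus (3) and (4) give

$$|S(\rho_A)-S(\omega)|\le h(q)+qr\ln K+qr\ln(eE/q)\le C\xi\ell .$$

Average $\lceil16\mathsf vK^r/\xi^2\rceil$ independent copies of $\hat\rho$. By Chebyshev's inequality and $\|\cdot\|_1\le K^{r/2}\|\cdot\|_2$, the average is within $\xi$ of $P\rho_AP$ in trace norm with probability at least $3/4$. In that event, a state on the range of $P$ nearest to the average is within $4\xi$ of $\omega$. By (2), its entropy is within $C\xi\ell$ of $S(\omega)$.

The constants $C$ do not depend on $c_2$ once $\epsilon$ is small, so a small $c_2$ makes the total error at most $\epsilon$. Finally, take the median of $O(\ln(2/\delta))$ repetitions. ∎

We construct $\hat\rho$ from matrix elements between coherent states. Let $\mathbb B\subset\mathbb R^{2r}$ be the ball of radius $R$, and let $J=\int_{\mathbb B}|a\rangle\langle a|\,da/(2\pi)^r$. On the subspace with $i$ photons, $J$ is multiplication by the probability that a $\mathrm{Gamma}(i+r)$ variable is at most $4K$. By Chernoff's bound, $\|(I-J)P\|_\infty\le2^{K+r}e^{-2K}$, which is negligible.

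Suppose that $\varphi(a,b)$ is a random function whose mean is negligibly close to $\langle a|\rho_A|b\rangle$, uniformly on $\mathbb B^2$. Put

$$\hat\rho=\iint_{\mathbb B^2}\varphi(a,b)\,P|a\rangle\langle b|P\,\frac{da\,db}{(2\pi)^{2r}}.$$

Then $\mathbb E\hat\rho$ is negligibly close to $PJ\rho_AJP$, and hence to $P\rho_AP$. Since coherent states resolve the identity,

$$\|\hat\rho\|_2^2\le\iint_{\mathbb B^2}|\varphi(a,b)|^2\,da\,db.\tag{17}$$

### B. Local homodyne detection

*Proof of Theorem 1(a) and of the upper bound in Theorem 3.* Consider one mode, and let $X_\theta$ be the quadrature at a uniformly random angle $\theta$. A seed squeezed by $s$ along this direction yields an outcome $y$ distributed as $X_\theta$ plus independent normal noise of variance $\nu=e^{-2s}/2$. Homodyne detection has $\nu=0$. Define

$$f(a,b;\theta,y)=\frac12\int_{|t|\le4R}|t|\,e^{\nu t^2/2+ity}\,\langle a|e^{-itX_\theta}|b\rangle\,dt .$$

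Write $a=(a',a'')$ in the frame whose first axis is at angle $\theta$, and likewise for $b$. With $t_0=b''-a''$, and up to a phase independent of $t$,

$$\langle a|e^{-itX_\theta}|b\rangle=\exp\Big(-\frac{(a'-b')^2}4-\frac{(t-t_0)^2}4-it\,\frac{a'+b'}2\Big).\tag{18}$$

On $r$ modes, take $\varphi(a,b)=\prod_jf(a_j,b_j;\theta_j,y_j)$. Averaging over $y$ replaces $\prod_je^{\nu t_j^2/2+it_jy_j}$ by the characteristic function of $\rho_A$. Averaging over the angles then gives the Fourier inversion formula for $\langle a|\rho_A|b\rangle$ in polar coordinates, restricted to $|t_j|\le4R$. On $\mathbb B^2$ we have $|t_0|\le2R$, so by (18) the omitted part is negligible.

Next fix $a'',b''$ in one mode. Integrate $|f|^2$ over $a'-b'$, and apply Plancherel's theorem in $(a'+b')/2$. For every $\theta$ and $y$, this gives

$$\iint_{\mathbb R^2}|f|^2\,da'\,db'=C\int_{|t|\le4R}t^2e^{\nu t^2-(t-t_0)^2/2}\,dt\le CR^2e^{16\nu R^2}.$$

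Integration over $a'',b''\in[-R,R]$ contributes a factor $4R^2$. By (17), we may take $\mathsf v=CK^{2r}\exp(C\nu K)$. Since $K\le C(\ell/\epsilon)^{1/n}$, Lemma 9 gives the stated sample sizes for one region. Smaller regions inherit (1) and need fewer samples. A union bound over at most $(m+1)^r$ regions completes the proof. ∎

### C. Homodyne detection after a beam splitter

Product tubes contain pairs of points that are collinear with the origin in every mode, but not in the full phase space. A beam splitter can move the signal of such a pair to outcomes far from the origin, which (1) makes rare. We estimate each matrix element from a setting chosen for this purpose.

Identify $\mathbb R^{2r}$ with $\mathbb C^r$. A matrix $W\in\mathrm U(r)$ defines a passive unitary that maps $|a\rangle$ to $|Wa\rangle$ and commutes with $H$. Let $\mathcal W$ consist of the identity and the beam splitters

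$$(a_j,a_{j'})\mapsto\Big(\frac{a_j+\eta a_{j'}}{\sqrt2},\ \frac{a_j-\eta a_{j'}}{\sqrt2}\Big),\qquad j<j',\quad\eta\in\{1,i\}.$$

The Hermitian matrix $\Delta(a,b)=(ab^\dagger-ba^\dagger)/(2i)$ measures how far $0,a,b$ are from being collinear. It satisfies $\Delta(Wa,Wb)=W\Delta(a,b)W^\dagger$. For the beam splitter above,

$$(W\Delta W^\dagger)_{jj}=\tfrac12(\Delta_{jj}+\Delta_{j'j'})+\operatorname{Re}(\bar\eta\Delta_{jj'}).$$

Hence $\max_{W\in\mathcal W}\max_j|(W\Delta W^\dagger)_{jj}|$ is a norm on Hermitian matrices, and it is at least $c_3\|\Delta\|_2$ for some constant $c_3>0$. Define

$$\mathcal D=\big\{(a,b)\in\mathbb B^2:\ \max_j|\Delta(a,b)_{jj}|\ge c_3\|\Delta(a,b)\|_2\big\}.$$

For each $(a,b)\in\mathbb B^2$ there is a $W\in\mathcal W$ with $(Wa,Wb)\in\mathcal D$. Let $W(a,b)$ be the first one in a fixed ordering.

**Lemma 10.** *Let $\nu=0$. For all angles and all $y\in\mathbb R^r$, with $\lambda=\ell+\min\{|y|,R\}$,*

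$$\iint_{\mathcal D}\prod_j|f(a_j,b_j;\theta_j,y_j)|^2\,da\,db\lesssim R^{3r+1}\lambda^{r-1}.$$

*Proof.* Phase rotations of the modes preserve $\mathcal D$, so we may take all angles to be zero and write $a_j=a_j'+ia_j''$. In Appendix B we show that, for $|a_j|,|b_j|\le R$ and up to a negligible additive term,

$$|f|^2\le CR^2\,\mathbf 1\{|a_j'-y_j|\le\ell,\ |b_j'-y_j|\le\ell\}+C\,\mathbf 1\{|a_j-b_j|\le\ell\}.\tag{19}$$

Expand the product over the modes. Terms with a negligible factor have a negligible integral. Consider the term in which a set $\mathcal J$ of $q$ modes takes the first indicator and the other modes take the second. If $q=0$, its integral is $\lesssim R^{2r}$. So let $q\ge1$.

On the support of this term, $|a_j'|,|b_j'|\le\lambda$ for $j\in\mathcal J$, and hence $|\Delta_{jj}|=|a_j''b_j'-a_j'b_j''|\le2R\lambda$. For $j\notin\mathcal J$ we have $|\Delta_{jj}|\le|a_j||a_j-b_j|\le R\ell$. By the definition of $\mathcal D$, every entry of $\Delta$ is therefore $O(R\lambda)$.

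For $j,j'\in\mathcal J$ we have $a_j\bar b_{j'}=a_j''b_{j'}''+O(R\lambda)$. It follows that

$$|a_j''b_{j'}''-b_j''a_{j'}''|\le CR\lambda .$$

Put $\alpha=(a_j'')_{j\in\mathcal J}$ and $\beta=(b_j'')_{j\in\mathcal J}$. By the last inequality, $\beta$ lies within distance $CR\lambda/|\alpha|$ of the line spanned by $\alpha$. The admissible pairs $(\alpha,\beta)$ thus have volume at most

$$C\int_{|\alpha|\le R}R\,\Big(\frac{R\lambda}{|\alpha|}\Big)^{q-1}d^q\alpha\le CR^{q+1}\lambda^{q-1}.$$

The coordinates $a_j',b_j'$ with $j\in\mathcal J$ contribute a volume $(2\ell)^{2q}$. The other modes contribute $C(R\ell)^{2(r-q)}$, and the integrand is at most $CR^{2q}$. The term is therefore $\lesssim R^{2r+q+1}\lambda^{q-1}\le R^{3r+1}\lambda^{r-1}$. ∎

*Proof of Theorem 2(a).* For each copy, draw $W$ uniformly from $\mathcal W$, apply it to $A$, and take a homodyne shadow. Set

$$\varphi(a,b)=|\mathcal W|\ \mathbf 1\{W=W(a,b)\}\prod_jf\big((Wa)_j,(Wb)_j;\theta_j,y_j\big).$$

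By Section VI-B applied to the transformed state, the mean of $\varphi(a,b)$ is negligibly close to $\langle a|\rho_A|b\rangle$. The change of variables $(a,b)\mapsto(Wa,Wb)$ maps the pairs with $W(a,b)=W$ into $\mathcal D$. Thus (17) and Lemma 10 give $\mathbb E\|\hat\rho\|_2^2\lesssim R^{3r+1}\,\mathbb E\lambda^{r-1}$.

The $2n$-th moment of a quadrature is at most a constant times the $n$-th moment of $H$, which $W$ preserves. Hence $\mathbb E|y|^{2n}\le C$, and $\mathbb E\lambda^{r-1}\lesssim1+R^{r-1-2n}$. Lemma 9 now gives

$$N\lesssim\epsilon^{-2}\big(R^{5r+1}+R^{6r-2n}\big)\lesssim\epsilon^{-\kappa_{\rm G}}.\qquad∎$$

### D. Arbitrary measurements

*Proof of the upper bound in Theorem 2(c).* List the Fock states in the range of $P$ as $|e_1\rangle,\dots,|e_d\rangle$, in order of increasing eigenvalue $H_u$ of $H$. Then $u\le H_u^r$. Put $\rho_{uv}=\langle e_u|\rho_A|e_v\rangle$ and $\Lambda=\sum_{u\le d}1/u\le C\ell$. For $u<v$ and $\eta\in\{\pm1,\pm i\}$, let

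$$|\phi_{uv\eta}\rangle=v^{-1/2}|e_u\rangle+\eta\,u^{-1/2}|e_v\rangle .$$

The operators $|\phi_{uv\eta}\rangle\langle\phi_{uv\eta}|/(4\Lambda)$, $|e_u\rangle\langle e_u|/(u\Lambda)$ and $I-P$ sum to the identity. On these three types of outcome, return respectively

$$\Lambda\sqrt{uv}\,\big(\bar\eta|e_u\rangle\langle e_v|+\text{h.c.}\big),\qquad u\Lambda|e_u\rangle\langle e_u|,\qquad0 .$$

Summing over $\eta$ shows that $\mathbb E\hat\rho=P\rho_AP$, and that

$$\mathbb E\|\hat\rho\|_2^2=2\Lambda\sum_{u<v}(u\rho_{uu}+v\rho_{vv})+\Lambda\sum_uu\rho_{uu}\le2\Lambda d\sum_uu\rho_{uu}.$$

For $n\le r$ we have $u\le K^{r-n}H_u^n$, so this is $\lesssim K^{2r-n}$. Lemma 9 gives $N\lesssim K^{3r-n}\epsilon^{-2}\lesssim\epsilon^{-\kappa_{\rm all}}$. ∎

### E. Comparison to related work

The kernel $f$ is the usual homodyne inversion kernel [1], [3], [5], written between coherent states instead of Fock states. Truncating in energy and then using continuity of the entropy is the strategy of [1]. What produces the exponent $\kappa_{\rm G}$ is the choice of a beam splitter for each pair of coherent states.

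Hiding a bit in a product of Haar unitaries is familiar from communication complexity. The closest work we know is that of Arunachalam, Girish and Lifshitz [14], who treat four unitaries by hypercontractivity. Lemma 4 uses a long product and transport instead, in the spirit of strong data processing arguments for synchronisation problems [15]. The two spectra in Lemma 5 share all moments of order below $2k$, as in moment-matching lower bounds for the entropy [16]. The bound on $\Phi_x$ for arbitrary measurements is a form of the Gill–Massar argument [17].

The heterodyne theorem in [1, Sec. II-B] announces recovery of $\rho_A$ in trace norm from a number of samples polynomial in $1/\epsilon$. This cannot hold as stated. The two states in (16) differ by at least $\sqrt q>2\epsilon$ in trace norm, and heterodyne detection needs $\exp(c(\ell/\epsilon)^{1/n})$ samples to tell them apart. The example does not contradict the detailed bound in [1, Sec. V-B], whose constants are not estimated there. The heterodyne upper bound of [3] is also exponential in the photon cutoff, and slow rates under Gaussian detection noise are known from [6].

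Our polynomial lower bounds concern non-adaptive single-copy protocols. An adaptive observer could first learn the even edges in (10) and then concentrate on a few blocks, so our proof does not cover that case. The optimal exponents for adaptive or collective Gaussian measurements remain open.

## Appendix A: Proof of Lemma 5

The operator $\mathsf L=\sum_x|x\rangle\langle x{+}1|\otimes L_x$ is unitary, satisfies $\mathsf L^{2k}=\sigma I$, and

$$\tau=\frac1{2kd}\Big(I+(1-\gamma)\frac{\mathsf L+\mathsf L^\dagger}2\Big).$$

Conjugation by $\sum_xe^{i\pi x/k}|x\rangle\langle x|\otimes I$ multiplies $\mathsf L$ by a primitive $2k$-th root of unity. Hence each solution $e^{i\phi}$ of $e^{2ki\phi}=\sigma$ is an eigenvalue of $\mathsf L$ with multiplicity $d$. With $F(t)=t\ln t$, we find

$$S_\sigma=\ln(2kd)-\frac1{2k}\sum_{\phi:\ e^{2ki\phi}=\sigma}F\big(1+(1-\gamma)\cos\phi\big).$$

First take $\gamma=0$. The expansion $\ln(1+\cos\phi)=-\ln2+\sum_{j\ne0}(-1)^{j+1}e^{ij\phi}/|j|$ shows that $F(1+\cos\phi)$ has Fourier coefficients

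$$\hat F_j=\frac{(-1)^j}{|j|(j^2-1)}\qquad(|j|\ge2).$$

Its average over the solutions $\phi$ is $\sum_{q\in\mathbb Z}\hat F_{2kq}\sigma^q$. For $\gamma=0$ we therefore have

$$S_--S_+=4\sum_{q\ge1\text{ odd}}\hat F_{2kq}\ge\frac4{2k(4k^2-1)}\ge\frac1{2k^3}.$$

Finally, $\int_0^2F'(t)^2dt=2(1+\ln^22)<4$, so $|F(t)-F(t')|\le2\sqrt{|t-t'|}$ on $[0,2]$. Restoring $\gamma$ changes each $S_\sigma$ by at most $2\sqrt\gamma=1/(8k^3)$. ∎

## Appendix B: Proof of (19)

We drop the mode index and put $z=y-(a'+b')/2$. Since $|t_0|\le2R$, the integral defining $f$ can be extended to the whole line at negligible cost. By (18), it remains to bound

$$e^{-(a'-b')^2/4}\,\Big|\int_{\mathbb R}|t|\,e^{itz-(t-t_0)^2/4}\,dt\Big| .$$

Choose $\varsigma=\pm1$ with $\varsigma t_0\ge0$, and write $|t|=\varsigma t+2|t|\,\mathbf 1\{\varsigma t<0\}$. The first part gives an integral of modulus $2\sqrt\pi\,|t_0+2iz|\,e^{-z^2}\le CRe^{-z^2/2}$. In the second part $(t-t_0)^2\ge t^2+t_0^2$, so its contribution is at most $4e^{-t_0^2/4}$. Up to a negligible term,

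$$|f|^2\le CR^2e^{-z^2-(a'-b')^2/2}+Ce^{-|a-b|^2/2}.$$

Since $(a'-y)^2+(b'-y)^2=2z^2+(a'-b')^2/2$, each of the two terms is negligible outside the support of the corresponding indicator in (19). ∎
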